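# Convergence of symmetric rank one matrices when the steps have a limiting direction

Claude

*Autonomous unpublished manuscript*

The Symmetric Rank One (SR1) matrices are known to converge to the Hessian when the steps are uniformly linearly independent and the usual denominator test always holds. This paper treats the opposite situation, in which the normalized steps converge to one direction. We assume that the function is $C^3$, that its third derivative in that direction is nonzero at the limit point, and that the iterates converge at least Q-linearly. If the path of the iterates has infinite bending energy in every transverse direction, the matrices obtained without skipping converge to the Hessian whenever they are defined, at an explicit rate. For a fixed path, taken from a sufficiently late iterate, and for almost every initial matrix, the condition is also necessary and the rate is exact. In the same sense, the usual skipping rule with a small threshold prevents convergence to the Hessian. An application to linearly convergent iterations gives a sharp threshold with exponent $3/2$.

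*Key words:* Quasi-Newton updates, symmetric rank one, convergence theory, Hardy's inequality.

## 1. Introduction

Let $f$ be a smooth function on $\mathbb R^n$, $n\ge2$, and let $\{x_k\}$ converge to $x_*$. Put $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. The SR1 formula builds approximations to $H_*=\nabla^2f(x_*)$ by

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k},\qquad r_k=y_k-B_ks_k. \tag{1}$$

Conn, Gould and Toint [6] proved that $B_k\to H_*$, however the iterates are produced, provided that the steps are uniformly linearly independent and that

$$|r_k^Ts_k|\ge c_1\|r_k\|\,\|s_k\| \tag{2}$$

for all $k$ and some $c_1\in(0,1)$. They illustrated the result on, among others, linearly convergent sequences with random directions.

Sequences produced by a linearly convergent method often look quite different. When one mode dominates, the steps line up with it, and uniform linear independence is lost. Any $n$ consecutive steps may still be independent, which would suffice on a quadratic. On other functions the transverse information fades while the Hessian is still changing. What does SR1 learn from a path that arrives at $x_*$ with a tangent?

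Under the assumptions of Section 2, the answer depends on a discrete form of the bending energy $\int(\text{curvature})^2\,d(\text{arc length})$. We accumulate this energy in a matrix $W_k$ acting on the directions orthogonal to the tangent. Let $\tau\neq0$ be the third derivative of $f$ at $x_*$ along the tangent. If $\lambda_{\min}(W_k)\to\infty$, every well-defined sequence (1) satisfies

$$\|B_{k+1}-H_*\|\le\frac{|\tau|+o(1)}{\lambda_{\min}(W_k)}. \tag{3}$$

Neither (2) nor boundedness of $\{B_k\}$ is assumed. For a fixed path and almost every $B_0$, (3) is an asymptotic equality. If the energy is finite in some directions, then for almost every $B_0$ the matrices still converge, and those directions form exactly the range of the limiting error.

Section 2 states the assumptions and reviews earlier work. Section 3 proves these results. Section 4 applies them to linearly convergent iterations and to the skipping rule, and gives a counterexample for slowly convergent paths.

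## 2. Hessian approximations along a path with a limiting direction

We use the following model.

**Algorithm 1.** Let $x_0$ and a symmetric matrix $B_0$ be given, and set $k=0$.

*Step 1.* Obtain a nonzero step $s_k$, set $x_{k+1}=x_k+s_k$ and compute $y_k$.

*Step 2.* Compute $B_{k+1}$ from (1), increase $k$ by one and return to Step 1.

A run is *well defined* if $r_k^Ts_k\ne0$ for all $k$. No update is skipped, except in Section 4.2. Arithmetic is exact, norms are Euclidean or spectral, and "almost every" refers to Lebesgue measure on symmetric matrices. We write $e_k=\|x_k-x_*\|$.

Our first assumptions are as follows.

**(AS.1)** $f$ is three times continuously differentiable.

**(AS.2)** $x_k\to x_*$ and $s_k/\|s_k\|\to u$.

**(AS.3)** $\tau\overset{\rm def}{=}u^TTu\ne0$, where $T$ is the derivative of $\nabla^2f$ at $x_*$ in the direction $u$.

By (AS.2), $u^Ts_k>0$ for large $k$. We number the iterates so that this holds for all $k\ge0$, and write

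$$s_k=t_kv_k,\qquad v_k=u+p_k,\qquad t_k>0,\qquad p_k\perp u .$$

The slope $p_k$ tends to zero. For $k\ge1$ define

$$d_k=p_k-p_{k-1},\qquad h_k=\tfrac12(t_{k-1}+t_k),\qquad \ell_k=\sum_{j\ge k}h_j .$$

Note that $\ell_k\le u^T(x_*-x_{k-1})\le e_{k-1}$. The *bending matrix*, regarded as an operator on $u^\perp$, and the subspace of *finite energy* are

$$W_k=\sum_{j=1}^k\frac{d_jd_j^T}{h_j},\qquad \mathcal F=\Big\{a\in u^\perp:\ \sum_{j\ge1}\frac{(a^Td_j)^2}{h_j}<\infty\Big\}. \tag{4}$$

The vector $d_j/h_j$ is a second difference quotient of the path, which explains the terminology. We also assume

**(AS.4)** $\ell_k\operatorname{tr}W_k\to0$.

This is automatic when the convergence is Q-linear or faster, that is, when $\limsup e_{k+1}/e_k<\mu<1$ for some $\mu$. Indeed, $\|s_{j-1}\|\ge e_{j-1}-e_j$ then gives $e_{j-1}=O(h_j)$, so that

$$\ell_k\le C\mu^{k-j}h_j\qquad(1\le j\le k). \tag{5}$$

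Hence $\ell_k\operatorname{tr}W_k\le C\sum_{j\le k}\mu^{k-j}\|d_j\|^2\to0$.

The statements about almost every $B_0$ use one more condition.

**(AS.5)** $y_k^Ts_j\ne y_j^Ts_k$ whenever $0\le j<k$.

We show in (7) that (AS.1)–(AS.3) imply (AS.5) once finitely many iterates are discarded.

For quadratic $f$, Fiacco and McCormick [7] showed that $n$ independent steps give the exact Hessian if the updates are defined. For general $f$, the closest earlier result is Corollary 4 of [6]. Let $\kappa_k$ be the condition number of the matrix with columns $s_j/\|s_j\|$, $k\le j<k+n$. That corollary bounds the error by a multiple of $\kappa_k$ times the distance of the recent iterates from $x_*$, provided (2) always holds. Arguillère [2], also assuming (2), proved convergence on the subspace that the steps span uniformly. Under (AS.2), this subspace is contained in the line through $u$.

Khalfan, Byrd and Schnabel [9] and Byrd, Khalfan and Schnabel [4] removed the independence assumption from the analysis of the *iterates* of SR1 methods. Ye, Lin, Zhang and Chang [12] obtained explicit rates for the iterates of a corrected SR1 method. Limits of the matrices generated by rank two formulae were studied by Ge and Powell [8] and by Boggs and Tolle [3]. We know of no earlier necessary and sufficient condition for SR1 to recover the Hessian of a nonquadratic function.

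Several of our tools have antecedents. On the graph of a matrix, SR1 acts by an operation on Lagrangian subspaces that is used in optimal control by Agrachev and Beschastnyi [1]. The differencing in Lemma 1 is a discrete counterpart of the Goh transformation in that theory. Lemma 3 is related to the compact representation of Byrd, Nocedal and Schnabel [5], and we estimate it with Muckenhoupt's form of Hardy's inequality [11]. The condition $\lambda_{\min}(W_k)\to\infty$ has the same form as the consistency condition for least squares estimates [10].

## 3. Symmetric Rank One update and bending energy

We assume (AS.1)–(AS.4) throughout this section. Changing the signs of $f$ and $B_0$ changes the sign of every $B_k$, so we take $\tau>0$ in the proofs.

Let $H_k=\int_0^1\nabla^2f(x_k+\theta s_k)\,d\theta$, so that $y_k=H_ks_k$. Expanding $H_k$ and $H_{k-1}$ about $x_k$ gives $H_k-H_{k-1}=h_k(T+o(1))$. By summation,

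$$H_k-H_j=(\ell_{j+1}-\ell_{k+1})(T+o(1)),\qquad H_*-H_j=\ell_{j+1}(T+o(1)) \tag{6}$$

as $j\to\infty$, uniformly in $k>j$. Consequently

$$\omega_{jk}\overset{\rm def}{=}\frac{y_k^Ts_j-y_j^Ts_k}{t_jt_k}=v_j^T(H_k-H_j)v_k=(\ell_{j+1}-\ell_{k+1})(\tau+o(1)). \tag{7}$$

Let $\Pi$ be the orthogonal projector onto $u^\perp$, and put

$$z_k=(H_k-H_*)v_k,\qquad X_k=\Pi(B_k-H_*)\Pi ,$$

with $X_k$ regarded as an operator on $u^\perp$. If $B_ks_j=y_j$, then $(B_k-H_*)v_j=z_j$, and therefore

$$B_k-H_*=J_j^TX_kJ_j+uz_j^T+z_ju^T-(z_j^Tv_j)uu^T,\qquad J_j=I-v_ju^T. \tag{8}$$

Thus $X_k$ is an affine coordinate on the symmetric matrices satisfying the $j$th secant equation. Note that $J_j\to\Pi$ and $\|z_j\|=O(\ell_{j+1})$.

We first show that the update is reversible in this coordinate.

**Lemma 1.** *Suppose that $j<k$ and $B_ks_j=y_j$. Put $d=p_k-p_j$, $q=\Pi(z_k-z_j)$ and $\rho=q-X_kd$. Then $\Pi r_k=t_k\rho$ and $r_k^Ts_k=t_k^2(\omega_{jk}+d^T\rho)$, and (1) becomes*

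$$X_{k+1}=X_k+\frac{\rho\rho^T}{\omega_{jk}+d^T\rho}. \tag{9}$$

*Suppose also that the path is fixed, that (AS.5) holds, and that updates are made at a prescribed finite nonempty set of iterations. Then the map from $B_0$ to the final $X$ is defined almost everywhere. Under this map, null sets have null preimages and sets of full measure have dense images.*

**Proof.** We have

$$r_k/t_k=z_k-(B_k-H_*)v_k=z_k-z_j-(B_k-H_*)d .$$

Hence $\Pi r_k=t_k\rho$ and $v_j^Tr_k/t_k=v_j^Tz_k-z_j^Tv_k=\omega_{jk}$. Since $v_k=v_j+d$, the first assertions follow.

Write $\omega=\omega_{jk}\ne0$ and $\rho'=q-X_{k+1}d$. Then

$$\rho'=\frac{\omega\rho}{\omega+d^T\rho},\qquad -\omega+d^T\rho'=\frac{-\omega^2}{\omega+d^T\rho}.$$

So (9) is inverted by the same formula with $-\omega$ in place of $\omega$. It is therefore a diffeomorphism between two sets, each of which omits at most a hyperplane.

For the first update, with data $(s,y)$ and result $B_+$, the map $B_0\mapsto(B_+,r)$ has the inverse $B_0=B_+-rr^T/r^Ts$ on $\{B_+s=y\}\times\{r^Ts\ne0\}$. Thus the map from $B_0$ to the pair formed by the final $X$ and the first residual is a diffeomorphism between open sets of full measure. This gives the remaining assertions. □

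A special case shows how $W_k$ arises. If $f$ is a quadratic plus $\tau(u^Tx)^3/6$, then $q=0$ and $\omega_{k-1,k}=\tau h_k$. For nonsingular $X_1$, the Sherman–Morrison formula turns (9) into

$$X_{k+1}^{-1}=X_1^{-1}-W_k/\tau .$$

In general we must control the effect of $q$, although the eigenvalues of $W_k$ may grow at unrelated rates.

Put $\omega_k=\omega_{k-1,k}=h_k(\tau+o(1))$ and $q_k=\Pi(z_k-z_{k-1})$. For large $k$, define

$$\delta_k=d_k/\sqrt{\omega_k},\qquad \phi_k=q_k/\sqrt{\omega_k}.$$

Given a large $N$, let $K$ be the symmetric infinite matrix with entries

$$K_{ij}=\delta_{\min(i,j)}^T\phi_{\max(i,j)}\qquad(i,j\ge N).$$

**Lemma 2.** *We have $\sum_{j\ge k}\|\phi_j\|^2=O(\ell_k)$. The matrix $K$ is a compact operator on square summable sequences, and $\|K\|\to0$ as $N\to\infty$.*

**Proof.** The identity

$$z_k-z_{k-1}=(H_k-H_{k-1})v_{k-1}+(H_k-H_*)d_k \tag{10}$$

and (6) give $\|\phi_k\|^2=O(h_k+\ell_k^2\|d_k\|^2/h_k)$. Since $\ell_j^2\le2\sum_{i\ge j}h_i\ell_i$, (AS.4) yields

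$$\sum_{j\ge k}\ell_j^2\frac{\|d_j\|^2}{h_j}\le2\sum_{i\ge k}h_i\ell_i\operatorname{tr}W_i=o(\ell_k).$$

This proves the first claim. It follows that

$$\eta_N\overset{\rm def}{=}\sup_{k\ge N}\Big(\sum_{i=N}^k\|\delta_i\|^2\Big)\Big(\sum_{j\ge k}\|\phi_j\|^2\Big)\le C\sup_{k\ge N}\ell_k\operatorname{tr}W_k\to0 .$$

Hardy's inequality (see the Appendix), applied to the two triangles of $K$, gives $\|K\|\le4\sqrt{\eta_N}$. For $N'>N$, the operator $K$ differs by a finite rank operator from its part with both indices at least $N'$. That part has norm at most $4\sqrt{\eta_{N'}}$, so $K$ is compact. □

Take $N$ so large that $\|K\|\le\frac12$. Let $D_k$ and $\Phi_k$ have the columns $\delta_j$ and $\phi_j$ for $N\le j\le k$, and let $K_k$ be the corresponding section of $K$. We pad all three with zeros and define

$$R_k=(I-K_k)^{-1},\quad Q_k=\Phi_kR_k\Phi_k^T,\quad G_k=I+D_kR_k\Phi_k^T,\quad M_k=D_kR_kD_k^T .$$

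These matrices depend only on $f$ and the path.

**Lemma 3.** *Suppose that $B_Ns_{N-1}=y_{N-1}$ and that the updates $N,\dots,k$ are defined. For every $w\in u^\perp$ there is an $a\in u^\perp$ such that, with $b=X_{k+1}w$,*

$$w=G_ka-M_kb,\qquad (X_N+Q_k)a=G_k^Tb. \tag{11}$$

**Proof.** Put $g_j=\phi_j-X_j\delta_j$. Then (9) reads $X_{j+1}=X_j+g_jg_j^T/(1+\delta_j^Tg_j)$. The matrices $I+\delta_jg_j^T$ are nonsingular, so we may choose $a=a_N$ such that the recurrence

$$a_{j+1}=a_j+\lambda_j\delta_j,\qquad \lambda_j=g_j^Ta_j,$$

ends at $a_{k+1}=w$.

Let $b_j=X_ja_j$. Since $g_j^Ta_{j+1}=\lambda_j(1+\delta_j^Tg_j)$, we have $b_{j+1}=b_j+\lambda_j\phi_j$. Therefore

$$\lambda_j=\phi_j^Ta_j-\delta_j^Tb_j=\phi_j^T\Big(a+\sum_{i=N}^{j-1}\lambda_i\delta_i\Big)-\delta_j^T\Big(b-\sum_{i=j}^k\lambda_i\phi_i\Big).$$

This says that $\lambda=R_k(\Phi_k^Ta-D_k^Tb)$. Substitution in $w=a+D_k\lambda$ and $b=X_Na+\Phi_k\lambda$ gives (11). □

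Let $\mathcal L$ be the orthogonal complement of $\mathcal F$ in $u^\perp$. We use blocks relative to $\mathcal F\oplus\mathcal L$, omitting any block of dimension zero. Split $D_k$ into its row blocks $D_k^{\mathcal F}$ and $D_k^{\mathcal L}$, and put $V_k=D_k^{\mathcal L}(D_k^{\mathcal L})^T$.

The forms $a^TV_ka$ increase to infinity at every point of the unit sphere of $\mathcal L$. By compactness, $\lambda_{\min}(V_k)\to\infty$. The same argument shows that

$$\mathcal F=\{0\}\quad\Longleftrightarrow\quad\lambda_{\min}(W_k)\to\infty .$$

In that case any fixed number of terms in (4) is negligible, and $\omega_j/h_j\to\tau$ gives

$$(1-o(1))W_k\preceq\tau V_k\preceq(1+o(1))W_k. \tag{12}$$

For large $k$, set $\Sigma_k=\operatorname{diag}(I,V_k^{-1/2})$.

**Lemma 4.** *For every sufficiently large $N$, there are matrices $Q$, $G$ and $M$, with $G$ of full row rank, such that*

$$Q_k\preceq Q,\qquad Q_k\to Q,\qquad \Sigma_kG_k\to\begin{pmatrix}G\\0\end{pmatrix},\qquad \Sigma_kM_k\Sigma_k\to\begin{pmatrix}M&0\\0&I\end{pmatrix}.$$

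**Proof.** Since $K$ is compact, $K_k\to K$ and $R_k\to R=(I-K)^{-1}$ in norm. Moreover, $\|R\|\le2$ and $R-I$ is compact. By square summability, $\Phi_k\to\Phi$ and $D_k^{\mathcal F}\to D^{\mathcal F}$ in norm. Hence $Q_k\to Q=\Phi R\Phi^T$.

The number $a^TQa$ is the maximum over $\lambda$ of $2a^T\Phi\lambda-\lambda^T(I-K)\lambda$. Restricting the support of $\lambda$ to $\{N,\dots,k\}$ gives $a^TQ_ka$. Thus $Q_k\preceq Q$.

The matrix $O_k=V_k^{-1/2}D_k^{\mathcal L}$ has orthonormal rows, and each fixed column tends to zero. Hence $\|O_kZ\|\to0$ for every compact operator $Z$. It follows that

$$O_kR_k\Phi_k^T\to0,\qquad O_kR_k(D_k^{\mathcal F})^T\to0,\qquad O_kR_kO_k^T\to I .$$

These are the required limits, with $G=(I\ \ 0)+D^{\mathcal F}R\Phi^T$ and $M=D^{\mathcal F}R(D^{\mathcal F})^T$. For large $N$ we have $\|D^{\mathcal F}\|\,\|\Phi\|<\frac12$, so $G$ has full row rank. □

We can now prove the convergence theorem. It concerns an individual run, so the steps may depend on the matrices $B_k$.

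**Theorem 5.** *Consider a well-defined run of Algorithm 1 for which (AS.1)–(AS.4) hold.*

*(i) If $\mathcal F=\{0\}$, then $B_k\to H_*$ and (3) holds.*

*(ii) For any $\mathcal F$, if $\{B_k\}$ is bounded, then $(B_k-H_*)w\to0$ for every $w\in\mathbb R^n$ orthogonal to $\mathcal F$.*

**Proof.** Put $Y_k=X_N+Q_k$. By Lemma 4, each ordered eigenvalue of $Y_k$ converges and never exceeds its limit. The positive eigenvalues of $Y_k$ are therefore bounded away from zero for large $k$, even when the limit of $Y_k$ is singular. So there is a constant $C$ with $a^TY_ka\le C\|Y_ka\|^2$ for all $a$ and all large $k$.

Let $w\in u^\perp$ be a unit vector and $b=X_{k+1}w=(b_{\mathcal F},b_{\mathcal L})$. From (11),

$$\|b\|\ge-w^Tb=b^TM_kb-a^TY_ka\ge b^T(M_k-CG_kG_k^T)b .$$

By Lemma 4, $\Sigma_k(M_k-CG_kG_k^T)\Sigma_k$ tends to a block diagonal matrix whose second block is $I$. Thus, uniformly in $w$,

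$$(1-o(1))\,\lambda_{\min}(V_k)\,\|b_{\mathcal L}\|^2\le\|b\|+C'\|b_{\mathcal F}\|^2. \tag{13}$$

If $\mathcal F=\{0\}$, then (12) and (13) give $\|X_{k+1}\|\le(\tau+o(1))/\lambda_{\min}(W_k)$. By (AS.4), $\|z_k\|=o(1/\lambda_{\min}(W_k))$. Hence (8) gives (3).

If $\{B_k\}$ is bounded, (13) shows that the $\mathcal L$ rows of $X_{k+1}$ tend to zero. By symmetry, so do its $\mathcal L$ columns. Assertion (ii) now follows from (8). □

The next theorem shows that neither part can be improved.

**Theorem 6.** *Fix $f$ and $\{x_k\}$ satisfying (AS.1)–(AS.5). For almost every $B_0$, the run is well defined, $\{B_k\}$ has a limit $B_\infty$, and*

$$\operatorname{range}(B_\infty-H_*)=\mathcal F. \tag{14}$$

*For these $B_0$, therefore, $B_k\to H_*$ if and only if $\lambda_{\min}(W_k)\to\infty$. In that case*

$$B_{k+1}-H_*=-\tau W_k^{-1}+o(\|W_k^{-1}\|), \tag{15}$$

*where $W_k^{-1}$ is extended by zero on $u$. As $B_0$ varies, the errors $B_\infty-H_*$ are dense among the symmetric matrices with range in $\mathcal F$.*

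**Proof.** Suppose that $X_N+Q$ is nonsingular. For large $k$, (11) shows that $X_{k+1}$ is nonsingular and

$$X_{k+1}^{-1}=G_k(X_N+Q_k)^{-1}G_k^T-M_k .$$

Lemma 4 then gives

$$\Sigma_kX_{k+1}^{-1}\Sigma_k\to\operatorname{diag}(\Gamma,-I),\qquad \Gamma=G(X_N+Q)^{-1}G^T-M .$$

The determinant of $\Gamma$ is a rational function of $X_N$. It is nonzero at $X_N=-Q+\varepsilon I$ for small $\varepsilon>0$, because $G$ has full row rank. Hence both $X_N+Q$ and $\Gamma$ are nonsingular for $X_N$ outside a null set $\mathcal Z_N$. For such $X_N$,

$$X_{k+1}=\Sigma_k\big(\operatorname{diag}(\Gamma^{-1},-I)+o(1)\big)\Sigma_k\to\operatorname{diag}(\Gamma^{-1},0). \tag{16}$$

With (8), this proves convergence and (14).

If $\mathcal F=\{0\}$, then (12) and (16) give $X_{k+1}=-\tau W_k^{-1}+o(\|W_k^{-1}\|)$. Since $\|z_k\|=o(\|W_k^{-1}\|)$, (15) follows from (8).

By Lemma 1, the $B_0$ for which some update is undefined, or for which $X_N\in\mathcal Z_N$, form a null set. The remaining $B_0$ give a dense set of matrices $X_N$. Since $Y\mapsto GYG^T$ maps onto the symmetric operators on $\mathcal F$, the corresponding matrices $\Gamma^{-1}$ are dense there. □

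For example, suppose that the iterates in Theorem 6 lie on a regular $C^2$ arc through $x_*$. Then $\|d_k\|=O(h_k)$, so $\mathcal F=u^\perp$. For almost every $B_0$, the limit is correct only along the tangent, however fast the iterates converge.

We also obtain a counterpart of Corollary 4 of [6] that does not require (2). We set $\kappa_k=\infty$ when the steps concerned are dependent.

**Corollary 7.** *Consider a well-defined run satisfying (AS.1)–(AS.4), and suppose that $\sum_k(\kappa_k^2e_k)^{-1}=\infty$. Then $B_k\to H_*$ and, for all large $k$,*

$$\|B_{k+n}-H_*\|\le n^2|\tau|\,\kappa_k^2\,e_k. \tag{17}$$

**Proof.** Let $a\in u^\perp$ be a unit vector and put $w=a-(a^Tp_k)u$. Then $\|w\|\ge1$, $\|v_j\|\ge1$ and $w^Tv_j=a^T(p_j-p_k)$. The least singular value of the matrix of normalized steps is at least $1/\kappa_k$. Hence

$$\kappa_k^{-2}\le\sum_{j=k+1}^{k+n-1}\big(a^T(p_j-p_k)\big)^2\le(n-1)^2\sum_{j=k+1}^{k+n-1}(a^Td_j)^2 .$$

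Since $h_j\le e_k$ for $j>k$, we obtain

$$W_{k+n-1}-W_k\succeq\frac{I}{(n-1)^2\kappa_k^2e_k}.$$

Summing over $k$ shows that $\mathcal F=\{0\}$. The same inequality and (3) give (17). □

We shall see that the square on $\kappa_k$ is necessary.

## 4. Some applications and examples

### 4.1. Sequences generated by a linearly convergent iteration

Suppose that $x_k\to x_*$ and

$$x_{k+1}-x_*=A(x_k-x_*)+O(e_k^2), \tag{18}$$

where $A$ has real eigenvalues satisfying $1>\mu_1>|\mu_2|>\dots>|\mu_n|$, with unit eigenvectors $u_i$. Let $m$ be the number of indices for which

$$|\mu_i|\ge\mu_1^{3/2}. \tag{19}$$

Choose $\nu<\mu_1^{3/2}$ larger than $\mu_1^2$ and than every $|\mu_i|$ with $i>m$. Since $e_k=O((\mu_1+\varepsilon)^k)$ for every $\varepsilon>0$, the remainder in (18) is $O(\nu^k)$. Solving (18) in each eigencoordinate gives

$$x_k-x_*=\sum_{i=1}^m\gamma_i\mu_i^ku_i+O(\nu^k) \tag{20}$$

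for some constants $\gamma_i$.

**Corollary 8.** *In this setting, assume that (AS.1) holds, that $\gamma_1,\dots,\gamma_m$ are nonzero and that $\nabla^3f(x_*)[u_1,u_1,u_1]\ne0$. Start the updates at any sufficiently late iterate. Then, for almost every initial matrix, $\{B_k\}$ converges and*

$$\ker(B_\infty-H_*)=\operatorname{span}\{u_1,\dots,u_m\}.$$

*In particular, the whole Hessian is recovered if and only if $|\mu_n|\ge\mu_1^{3/2}$. If this inequality is strict, then*

$$\|B_k-H_*\|\asymp(\mu_1^3/\mu_n^2)^k\asymp\kappa_k^2e_k, \tag{21}$$

*where $\asymp$ means that the ratio eventually lies between two positive constants.*

**Proof.** By (20), $s_k/\|s_k\|$ converges to one of $\pm u_1$, $e_{k+1}/e_k\to\mu_1$, and $t_k/\mu_1^k$ has a positive limit. Thus (AS.2)–(AS.5) hold from some iterate on.

Put $\theta_i=\mu_i/\mu_1^{3/2}$ and use the basis $\Pi u_2,\dots,\Pi u_n$ of $u^\perp$. For $2\le i\le m$, the $i$th coordinate of $p_k$ is asymptotic to a nonzero multiple of $(\mu_i/\mu_1)^k$. Since $\mu_i\ne\mu_1$, the $i$th coordinate of $d_k/\sqrt{h_k}$ is asymptotic to a nonzero multiple of $\theta_i^k$. Its other coordinates are $O((\nu/\mu_1^{3/2})^k)$, and hence square summable.

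The numbers $|\theta_2|,\dots,|\theta_m|$ are distinct and at least one. Therefore $a\in\mathcal F$ exactly when $a$ is orthogonal to $u_1,\dots,u_m$. Theorem 6 gives the first assertions.

Now suppose that $|\theta_n|>1$. In the eigenvector basis, the matrix of $n$ consecutive normalized steps is $\operatorname{diag}((\mu_i/\mu_1)^k)$ times a matrix converging to a nonsingular row-scaled Vandermonde matrix. Hence $\kappa_k\asymp(\mu_1/|\mu_n|)^k$ and $\kappa_k^2e_k\asymp\theta_n^{-2k}$. Corollary 7 gives the upper bound in (21). Testing $W_k$ on a vector orthogonal to $u_1,\dots,u_{n-1}$ gives $\lambda_{\min}(W_k)=O(\theta_n^{2k})$, and (15) gives the lower bound. □

Consider the gradient method with constant stepsize $\alpha$, at a minimizer where $H_*$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$. Here $\mu_i=1-\alpha\lambda_i$. For all sufficiently small $\alpha$, (19) selects exactly the eigenvalues $\lambda_i<\frac32\lambda_1$.

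When $\mu_1^2<|\mu_n|<\mu_1^{3/2}$ and all modes are present, the same Vandermonde argument gives $\kappa_ke_k\to0$. Nevertheless, the Hessian is almost never recovered. So Corollary 4 of [6] does not remain true if its hypothesis (2) is omitted.

For comparison, consider the Powell-symmetric-Broyden formula on the paths of Corollary 8. The difference of two runs satisfies $\Delta_{k+1}=P_k\Delta_kP_k$, where $P_k$ projects orthogonally onto $s_k^\perp$. Since $\Delta_ks_{k-1}=0$ for $k\ge1$, we have $\|\Delta_{k+1}\|\ge(1-\|d_k\|^2)\|\Delta_k\|$. Also $\sum\|d_k\|^2<\infty$. From a sufficiently late start, at most one value of $B_1$ therefore leads to $H_*$, even when $m=n$.

### 4.2. The effect of skipping updates

We now apply (1) only when $r_k\ne0$ and (2) holds, and otherwise set $B_{k+1}=B_k$.

**Theorem 9.** *Fix $f$ and $\{x_k\}$ satisfying (AS.1)–(AS.3) and (AS.5), with $\limsup e_{k+1}/e_k<1$. Let $0<c_1<|\tau|/\|Tu\|$. Then, for almost every $B_0$, the matrices generated with skipping do not converge to $H_*$.*

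**Proof.** Suppose that $B_k\to H_*$. By the choice of $c_1$, a residual that is a nonzero multiple of $Tu+o(1)$ passes the test for large $k$.

If only finitely many updates were made, then $B_k=H_*$ eventually. By (6), $r_k/t_k=-\ell_{k+1}(Tu+o(1))$, which passes the test. So infinitely many updates are made.

Let $j<k$ be consecutive iterations at which an update is made. By (2) and Lemma 1,

$$c_1\|r_k\|/t_k\le|\omega_{jk}|+\|p_k-p_j\|\,\|r_k\|/t_k .$$

For large $j$, this and (7) give

$$\|B_{k+1}-B_k\|\le\frac{\|r_k\|}{c_1t_k}\le\frac{2|\omega_{jk}|}{c_1^2}=O(\ell_{j+1}-\ell_{k+1}).$$

Summing, we obtain

$$\|B_{j+1}-H_*\|=O(\ell_{j+1}) \tag{22}$$

at the iterations $j$ where an update is made. For such $j$ and $k=j+1$, (5), (6) and (22) yield

$$r_k/t_k=(H_k-H_j)v_j+(H_k-B_k)d_k=h_k(Tu+o(1)).$$

Thus the next update is also made. Eventually none is skipped, and (22) holds for all large $j$.

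Choose a large $N$ such that no update is skipped from iteration $N-1$ on. If $X_N\notin\mathcal Z_N$, the proof of Theorem 6 gives $\mathcal F=\{0\}$ and (15). This contradicts (22), because $\ell_{k+1}=o(\|W_k^{-1}\|)$. Hence $X_N\in\mathcal Z_N$.

There are countably many choices of $N$ and of the updates made before $N$. By Lemma 1, each choice confines $B_0$ to a null set. □

The derivation of (22) works for any $c_1>0$. Hence, when $\mathcal F=\{0\}$ in Theorem 6, almost every run violates (2) infinitely often, whatever the threshold. These runs converge to the Hessian, but no theorem that assumes (2) covers them.

### 4.3. A slowly convergent sequence

Assumption (AS.4) cannot simply be dropped from Theorem 5. Let $n=2$ and

$$f(\alpha,\beta)=\tfrac12(\alpha^2+\beta^2)+\tfrac16\alpha^3-\tfrac12\alpha\beta^2 .$$

Take $u=(1,0)^T$, identify $u^\perp$ with $\mathbb R$, and define $x_k=(\alpha_k,\beta_k)$ by

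$$\alpha_k=-(k+1)^{-1/4},\quad t_k=\alpha_{k+1}-\alpha_k,\quad p_k=(-1)^k(k+1)^{-7/8},\quad \beta_k=-\sum_{j\ge k}t_jp_j .$$

Then (AS.1)–(AS.3) hold with $x_*=0$ and $\tau=1$. Also $\ell_k\asymp k^{-1/4}$ and $d_k^2/h_k\asymp k^{-1/2}$, so $\mathcal F=\{0\}$. We claim that every well-defined run without skipping is unbounded.

The $(2,2)$ entry of $H_k-H_*$ equals $\ell_{k+1}$. By (10), the quantity $\rho$ in (9) is

$$\rho_k=(\ell_{k+1}-X_k)d_k+O(h_k).$$

Suppose that $\{X_k\}$ is bounded. Then $d_k\rho_k=o(h_k)$, so $X_{k+1}-X_k=(1+o(1))\rho_k^2/h_k$. Thus $X_k$ is eventually nondecreasing and converges, and

$$\sum_k(\ell_{k+1}-X_k)^2\,d_k^2/h_k<\infty .$$

Since $\sum d_k^2/h_k=\infty$, the limit of $X_k$ is zero, and so $X_k\le0$ for large $k$. The terms of the displayed series are then at least $\ell_{k+1}^2d_k^2/h_k\asymp1/k$, a contradiction.

## 5. Conclusion

Under (AS.1)–(AS.4), infinite bending energy in every transverse direction replaces both uniform linear independence and the denominator test in the convergence theory of the SR1 matrices. For a fixed path satisfying (AS.5) and almost every initial matrix, the energy determines exactly which part of the Hessian is recovered. When all of it is recovered, the energy also gives the leading term of the error.

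The statements about almost every $B_0$ keep the path fixed. They do not automatically apply to a method whose steps depend on $B_0$, although Theorem 5 and Corollary 7 apply to any run satisfying their hypotheses. We have not treated $\tau=0$, or steps with several limiting directions.

## Appendix: the discrete Hardy inequality

For completeness, we recall the standard proof of the inequality of [11] in the form used in Lemma 2. Let $a_i,b_i\ge0$ for $i\ge N$, and put $U_k=\sum_{i\le k}a_i^2$ and $L_k=\sum_{j\ge k}b_j^2<\infty$. If $U_kL_k\le\eta$ for all $k$, then

$$\sum_jb_j^2\Big(\sum_{i\le j}a_i\xi_i\Big)^2\le4\eta\sum_i\xi_i^2. \tag{A.1}$$

Omitting zero terms, telescoping gives

$$\sum_{i\le j}a_i^2U_i^{-1/2}\le2U_j^{1/2},\qquad \sum_{j\ge i}b_j^2L_j^{-1/2}\le2L_i^{1/2}.$$

By the Cauchy–Schwarz inequality and the first bound, the left side of (A.1) is at most

$$2\sum_iU_i^{1/2}\xi_i^2\sum_{j\ge i}b_j^2U_j^{1/2}.$$

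Since $U_j\le\eta/L_j$, the second bound shows that the inner sum is at most $2\sqrt{\eta L_i}$. Now (A.1) follows from $U_iL_i\le\eta$.
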